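# A lifted ellipsoidal approximation for joint chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the feasible region of a chance constrained voltage regulation problem has a nearly exact convex description of polynomial size. For any fixed η > 0, the description accepts every decision with violation probability at most (1−η)δ and rejects every decision with violation probability above δ. The result holds for all jointly convex constraints and log-concave noise laws that have conic descriptions. The construction samples scenarios on binary trees and lets the optimizer move them within a convex budget. For Gaussian noise the budget is a single ellipsoid, and nearly linearly many scenarios suffice. Without auxiliary variables, exponentially many ellipsoids can be necessary.

## I. INTRODUCTION

The operator of a distribution feeder sets reactive power before the fluctuations of load and solar generation are known. A standard requirement is that all d bus voltages stay within their limits simultaneously, except with a probability δ called the risk. The resulting feasible region is defined by a high dimensional integral and cannot be handed to a conic solver.

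Li, Jin, Xiong, Wang, Sangiovanni-Vincentelli and Zhang [1] argued that one should approximate this region itself. An explicit region is computed once and then combined with any cost and any side constraints. They fit an ellipsoid from membership queries, and their analysis assumes that the true region is an ellipsoid. This leaves open whether the true region has any small, accurate convex description.

In this paper we prove that it does. The ellipsoid has to be placed in the space of scenarios rather than the space of decisions. Our contributions are:

- We give a safe conic formulation of *polynomial size* that gives up only a fraction η of the permitted risk. It applies to every jointly convex chance constraint with log-concave noise, provided the constraint and the log-density have conic descriptions.
- For independent log-concave injections, the formulation is a *linear program built from data*. For Gaussian injections with any covariance, it uses *one ellipsoid* and (d/δ)·polylog(d/δ) scenarios.
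- We show that *auxiliary variables are necessary*. Without them, even a factor of two in risk can require $2^{\Omega(d)}$ convex quadratic constraints.

Section I-A reviews earlier work and Section II states the problem. Section III defines the formulation. Section IV gives the sampling procedure and the main results, and Section V concludes. All proofs are in the Appendix.

### A. Prior results

The region is convex under log-concave noise, by Prékopa's theorem [2]. Randomized algorithms can optimize over such regions [3]. Efficient optimization does not imply a small formulation, however, as the matching polytope shows for linear programs [4].

The standard explicit formulations are conservative. Bonferroni's inequality can lose a factor of order d in risk. The conditional value-at-risk (CVaR) and Bernstein approximations [5], [6] guarantee safety, but no matching inclusion in the other direction. Scenario approximation [7] enforces the constraint on about d/δ independent samples, and a given decision of risk δ/2 survives these with probability only $e^{-\Omega(d)}$. Allowing a fraction of the samples to fail leads to an NP-hard integer program [8].

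Tightness is known in some special cases. For one two-sided Gaussian constraint, whose coefficients may depend on the decision, a second-order cone approximation loses a factor 1.25 in risk [9]. For a fixed light-tailed model, the CVaR and Bonferroni costs become optimal to first order as δ → 0 [10]. Rescaling scenarios can make CVaR exact for a given objective, but the best scaling is NP-hard to find [11]. We know of no earlier polynomial-size convex formulation whose loss in risk is bounded independently of d, even for correlated Gaussian noise in a box.

Our proof builds on the representation of relative entropy by stochastic control [12], [13], which Borell connected to Prékopa-type inequalities [14]. Lemma 2 is the triangular transport argument of Talagrand [15] with the Bregman cost of Cordero-Erausquin [16]; see [17] for its adapted interpretation. Geometric time grids also appear in the analysis of diffusion samplers [18], and Lemma 4 adapts an idea of Nazarov [19]. The main new step is Lemma 3: a random tree with only two branches per node captures the entropy up to a factor near one, in every dimension.

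## II. PROBLEM SET-UP

### A. Voltage control in distribution systems

We use the linearized model of [1]. The voltage deviations are
$$v=\mathbf R p+\mathbf X q+\mathbf R\xi,$$
where $p,q\in\mathbb R^d$ are the real and reactive injections, ξ is the random change in real injection, and $\mathbf R,\mathbf X$ are network matrices. The decision q must satisfy
$$\Pr\{\underline v\le \mathbf R p+\mathbf X q+\mathbf R\xi\le\overline v\}\ge 1-\delta. \tag{1}$$

### B. General model

Let $\xi\in\mathbb R^n$ have law ν, and let $\mathcal C\subseteq\mathbb R^d\times\mathbb R^n$ be closed and convex. Define
$$K_q=\{x:(q,x)\in\mathcal C\},\qquad \mathcal F(\delta)=\{q:\nu(K_q^c)\le\delta\}.$$
This includes (1), as well as convex power flow models and convex recourse taken after ξ is observed.

A set has a *conic description of size S* if it is a coordinate projection of $\{y:Ay+b\in\mathcal K\}$ with $\dim y+\dim\mathcal K\le S$. Here $\mathcal K$ is a product of half-lines, second-order cones and semidefinite cones, and the coefficients are real. The description is *linear* if only half-lines occur.

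Our question is: *is there a set $\mathcal P$ with a small conic description such that*
$$\mathcal F((1-\eta)\delta)\subseteq\mathcal P\subseteq\mathcal F(\delta)\ ? \tag{2}$$
For every cost and all side constraints, optimizing over such a set is safe. It is also no more expensive than solving the exact problem at risk (1−η)δ.

## III. THE LIFTED PROBLEM

Let $W:\mathbb R^n\to\mathbb R$ be convex and Λ-Lipschitz in the Euclidean norm $\|\cdot\|$. Let μ have density proportional to
$$\exp\big(-W(x)-\|x\|^2/(2\sigma^2)\big). \tag{3}$$
The standard Gaussian has W = 0 and σ = 1. By Lemma 1, every log-concave law is close to one of this form. With ∇W a measurable choice of subgradient, put
$$B(y,u)=W(y+u)-W(y)-\langle\nabla W(y),u\rangle .$$
The function B(y,·) is nonnegative, convex and 2Λ-Lipschitz, and it vanishes at 0.

For $\theta\in(0,1/4]$ and an integer T ≥ 1, define
$$s_k=\sigma^2(1-\theta)^k,\qquad \Delta_k=\theta s_k\ \ (0\le k<T),\qquad \Delta_T=s_T .$$
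Then $s_j=\sum_{k=j}^T\Delta_k$.

Consider a complete binary tree of depth T. Write |a| for the depth of node a, with the root at depth 0. Write $a\preceq\omega$ if a lies on the path from the root to the leaf ω. Each node has a sampled *label* $G_a\in\mathbb R^n$ and a variable *move* $u_a\in\mathbb R^n$. The scenario at ω and its displacement are
$$Y_\omega=\sum_{a\preceq\omega}G_a,\qquad U_\omega=\sum_{a\preceq\omega}u_a .$$
For a closed convex set K, the cost of moving every scenario into K is
$$Q(K)=\min_u\Big\{\sum_a 2^{-|a|}\frac{\|u_a\|^2}{2\Delta_{|a|}}+2^{-T}\sum_\omega B(Y_\omega,U_\omega)\ :\ Y_\omega+U_\omega\in K\ \ \forall\omega\Big\}. \tag{4}$$
We set Q(∅) = ∞. Otherwise the minimizer exists and is unique. Enlarging K cannot increase Q(K).

We sample M trees and keep a subset $\mathcal J$ of them. With $Q_j$ the cost on tree j and $h=-\log(1-\delta)$, the approximate region is
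$$\mathcal P=\Big\{q:\ \frac1M\sum_{j\in\mathcal J}Q_j(K_q)\le(1-\eta/2)h\Big\}. \tag{5}$$
Keeping the moves as auxiliary variables, (5) consists of the constraints $(q,Y_\omega+U_\omega)\in\mathcal C$ and one convex budget inequality.

## IV. SAMPLING PROCEDURE

### A. Independent sampling and branching sampling

Moving independent scenarios one at a time measures how far the noise lies from K. That distance does not determine how often the noise falls outside K. On a tree, scenarios share their moves at every scale of the noise. Lemmas 2 and 3 show that the expected cost then approximates $-\log\mu(K)$.

### B. Binary trees

Let π be the law on $(\mathbb R^n)^{T+1}$ with density proportional to $e^{-H}$, where
$$H(g)=\sum_{k=0}^T\frac{\|g_k\|^2}{2\Delta_k}+W(g_0+\dots+g_T).$$
If $G=(G_0,\dots,G_T)\sim\pi$, then $Y=\sum_kG_k\sim\mu$. For a radius $r_0$, define
$$\Gamma=2^{-T}\sum_\omega\Big[\frac{(\|Y_\omega\|+r_0)^2}{2s_T}+2\Lambda(\|Y_\omega\|+r_0)\Big].$$
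Moving only the leaves shows that Q(K) ≤ Γ whenever K contains a point of norm at most $r_0$.

**Algorithm 1.** Given $W,\sigma,\theta,T,M,r_0$ and a threshold $\bar\Gamma$, do the following independently for j = 1,…,M.

1. Draw the root label from the law of $G_0$.
2. For k = 1,…,T, draw the labels at depth k, independently given the earlier labels. Each follows the conditional law of $G_k$ given its ancestors' labels.
3. Put j in $\mathcal J$ if $\Gamma\le\bar\Gamma$.

Before step 3, every root-to-leaf path has law π. For Gaussian noise the labels are independent Gaussians. In general each draw is a marginal of an explicit log-concave density, so standard samplers apply [20]. We state our results for exact samples.

### C. Main result

Throughout, $\delta,\eta,\beta\in(0,1/2]$, and all implied constants are absolute.

**Assumption 1.** The law ν has density proportional to $e^{-V}$, where $V:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is closed and convex. Both $\mathcal C$ and the epigraph of V have conic descriptions of size at most S.

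**Theorem 1.** *Under Assumption 1, the noise coordinates and the parameters of Algorithm 1 can be chosen so that (2) holds with probability at least 1−β, and $\mathcal P$ has a conic description of size at most*
$$\Big(\frac{S}{\eta\delta}\Big)^{O(1/\eta)}\log^2(2/\beta).$$
*The description consists of copies of the two given descriptions, linear inequalities, and one convex quadratic inequality. If the given descriptions are linear, a set with a linear description satisfies the same size bound and (2).*

The theorem needs no boundedness, strict feasibility or conditioning assumption. Prékopa's theorem says that these chance constraints preserve convexity. Theorem 1 says that, at any fixed accuracy, they also preserve polynomial-size representability.

**Corollary 1.** *In (1), let the components of ξ be independent with unknown log-concave densities. From $O((d/(\beta\eta^2\delta^2))^{5/4})$ independent observations, one can construct a linear description of size $(d/(\beta\eta\delta))^{O(1/\eta)}$ that satisfies (2) with probability at least 1−2β.*

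For Gaussian noise, as simulated in [1], far fewer scenarios are needed.

**Theorem 2.** *In (1), fix $\mathbf R$ and let ξ be Gaussian with any covariance. There is a random ellipsoid $\mathcal E\subseteq(\mathbb R^d)^N$, possibly flat, with*
$$N\le\frac{d+\log(1/\beta)}{\delta}\Big(\frac{\log(4d/\delta)}{\eta}\Big)^{O(1/\eta)},$$
*such that with probability at least 1−β the set*
$$\mathcal P=\{q:\ \exists(x^1,\dots,x^N)\in\mathcal E\ \text{ with }\ \underline v\le\mathbf Rp+\mathbf Xq+\mathbf Rx^i\le\overline v\ \ \forall i\}$$
*satisfies (2), simultaneously for all $p,\mathbf X,\underline v,\overline v$.*

**Theorem 3.** *In (1), let $\mathbf X$ be invertible and $\mathbf R\xi\sim N(0,I_d)$, with d large. For every δ there are voltage limits such that any system of convex quadratic inequalities in q alone, whose solution set lies between $\mathcal F(\delta/2)$ and $\mathcal F(\delta)$, has $2^{\Omega(d)}$ inequalities.*

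## V. CONCLUSION

The explicit region sought in [1] exists, at any fixed accuracy, once scenarios are allowed to move. Our bounds concern formulation size. The constants are large, and we make no claim about practical running time. It remains open whether the size can be polynomial in 1/η, and whether a description of V can be dispensed with for dependent non-Gaussian injections.

## APPENDIX

We write $\varphi(t)=-\log(1-t)$, so that $h=\varphi(\delta)\in[\delta,2\delta]$. The unit ball is $\mathbb B$, and $\operatorname{dist}_K$ is the distance to K.

### A. Proof for Theorem 1

We use Lemmas 1–4 of Appendix B. Put θ = η/100 and ζ = θδ, and call a quantity *polynomial* if it is at most $(n/\zeta)^{O(1)}$. Take the coordinates and $W,\Lambda,\sigma,\nu_1,\mu$ from Lemma 1. Let ρ = ζ/Λ, and let T be the least integer with $s_T\le\theta^2\rho^2$. Then $1/s_T$ is polynomial and
$$2^T\le(n/\zeta)^{O(1/\theta)}. \tag{6}$$

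*Step 1: the expected cost detects the risk.* Let K be closed and convex. If $\nu(K^c)\le(1-\eta)\delta$, then $\mu(K^c)\le(1-98\theta)\delta$. Lemma 2 and the convexity of φ give
$$\mathbb EQ(K)\le(1-98\theta)h. \tag{7}$$

Suppose instead that $\nu(K^c)=\delta$. Lemma 4, applied to $\nu_1$, gives
$$\mu\{\operatorname{dist}_K>\rho\}\ge e^{-\zeta}(\delta-\zeta)-\zeta\ge(1-3\theta)\delta .$$
Since φ′ ≤ 2 on [0,1/2], we have $\varphi((1-4\theta)\delta)\ge(1-8\theta)h$. Also $3\theta\Lambda^2\rho^2\le\theta h$. Lemma 3 therefore gives
$$\mathbb EQ(K)\ge\frac{1-9\theta}{1+8\theta}\,h\ge(1-17\theta)h. \tag{8}$$

*Step 2: truncation.* Choose a polynomial $r_0$ with $\nu(r_0\mathbb B)>1/2$. Every K with ν(K) ≥ 1/2 meets this ball, so Q(K) ≤ Γ. By Jensen's inequality and the fourth moment bound of Lemma 1, $\mathbb E\Gamma^2$ is polynomial. Choose a polynomial $\bar\Gamma\ge\max\{1,\mathbb E\Gamma^2/(\theta h)\}$, so that $\mathbb E[\Gamma\,\mathbf 1\{\Gamma>\bar\Gamma\}]\le\theta h$. Define the following function of a tree:
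$$f_q=\min\{Q(K_q),\bar\Gamma\}\,\mathbf 1\{\Gamma\le\bar\Gamma\}.$$

If $q\in\mathcal F((1-\eta)\delta)$, then $f_q=Q(K_q)\mathbf 1\{\Gamma\le\bar\Gamma\}$, and (7) gives $\mathbb Ef_q\le(1-98\theta)h$.

If $q\notin\mathcal F(\delta)$, there is a closed convex $K\supseteq K_q$ with $\nu(K^c)=\delta$. Indeed, $\nu(K_q+t\mathbb B)$ is continuous in t and tends to one; if $K_q$ is empty, start from a point instead. Since $Q(K)\le\min\{Q(K_q),\Gamma\}$, inequality (8) gives
$$\mathbb Ef_q\ge\mathbb E[Q(K)\mathbf 1\{\Gamma\le\bar\Gamma\}]\ge(1-18\theta)h .$$

*Step 3: uniformity in q.* Fix a tree and a number t. The set $\{q:f_q\le t\}$ is empty, or all of $\mathbb R^d$, or equal to $\{q:Q(K_q)\le t\}$. The last set is defined by an existential formula with at most $S_1=(2^TS)^{O(1)}$ variables and polynomials, all of degree at most two. Here a semidefinite constraint is written as $A=ZZ^\top$.

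We use two facts from [21, Chs. 7 and 14].

- Such a formula is equivalent to a Boolean combination of sign conditions on at most $S_2=2^{S_1^{O(1)}}$ polynomials in q, each of degree at most $S_2$.
- Any k polynomials of degree at most $S_2$ on $\mathbb R^d$ have at most $(O(kS_2))^d$ sign patterns.

If the class $\{f_q\}$ shatters ℓ pairs (tree, t), then $2^\ell\le(O(\ell S_2^2))^d$. Its pseudo-dimension ℓ is therefore at most $S_1^{O(1)}$.

For a class with values in $[0,\bar\Gamma]$ and pseudo-dimension ℓ, a sample of size
$$M=O\big((\bar\Gamma/\tau)^2(\ell\log(\bar\Gamma/\tau)+\log(2/\beta))\big)$$
puts all empirical means within τ of their expectations, with probability at least 1−β [22]. Take τ = 25θh. On this event the left side of (5) is at most (1−73θ)h on $\mathcal F((1-\eta)\delta)$, and at least (1−43θ)h outside $\mathcal F(\delta)$. The threshold in (5) is (1−50θ)h, so (2) holds.

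*Step 4: size.* By (6), there are at most $M2^T\le(S/(\eta\delta))^{O(1/\eta)}\log(2/\beta)$ leaves. The term $B(Y_\omega,U_\omega)$ equals $W(Y_\omega+U_\omega)$ plus an affine function of the moves. By (9) below, each leaf needs one copy of each given description and O(n) further variables and linear inequalities. The budget is then one convex quadratic inequality.

After rescaling variables, its quadratic part is $\sum_{i=1}^Dt_i^2$ with $D\le 2nM2^T$. The budget forces $|t_i|\le1$. In the linear case, impose these bounds and replace each square by its piecewise linear interpolant on a grid of mesh at most $\sqrt{\theta h/D}$. This increases the left side by an amount between 0 and θh, so Step 3 still gives (2). It takes $O(D^{3/2}/\sqrt{\theta h})$ inequalities, which is within the stated bound. ∎

### B. Lemmas and their proofs

**Lemma 1.** *Let $\nu\propto e^{-V}$ with V closed and convex, and let $\zeta\in(0,1/2]$. After an affine change of coordinates, there are $\Lambda_0,\sigma\in[1,(n/\zeta)^{O(1)}]$ with the following properties. The function*
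$$W(x)=\min_y\{V(y)+\Lambda_0\|x-y\|_1\} \tag{9}$$
*is convex and Λ-Lipschitz with $\Lambda=\Lambda_0\sqrt n$. The law $\nu_1\propto e^{-W}$ is within total variation distance ζ of both ν and the law μ in (3). All three laws have fourth moments at most $(2n)^{O(1)}$.*

*Proof.* Normalize min V = 0. The set {V ≤ 1} is a convex body, so by John's theorem we may assume $\mathbb B\subseteq\{V\le1\}\subseteq n\mathbb B$. Convexity along rays from a minimizer gives $V(x)\ge\|x\|/(2n)-2$. Also $Z_V=\int e^{-V}\ge e^{-1}\operatorname{vol}\mathbb B$. The convexity and Lipschitz bound for W are immediate, as is W ≤ V.

Put t = ζ/(12n), and let y attain the minimum in (9). If $\|x-y\|\le t$, then $(1-t)x=(1-t)y+tb$ for some $b\in\mathbb B$. In that case $V((1-t)x)\le W(x)+t$. In every case,
$$W(x)\ge\|x\|/(2n)-2+(\Lambda_0-1)\|x-y\|. \tag{10}$$
Hence
$$e^{-W(x)}\le e^{t-V((1-t)x)}+e^{2-(\Lambda_0-1)t-\|x\|/(2n)}.$$
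Integrating, and using $\int e^{-\|x\|/r}dx=n!\,r^n\operatorname{vol}\mathbb B$, we get
$$Z_V^{-1}\int e^{-W}\le e^t(1-t)^{-n}+e^{3-(\Lambda_0-1)t}(2n^2)^n.$$
The first term is at most 1+ζ/2. A polynomial $\Lambda_0$ makes the second at most ζ/2. Thus $\nu_1\ge\nu/(1+\zeta)$.

By (10) and W ≤ V, we have $\mathbb E_{\nu_1}e^{\|x\|/(4n)}\le e^3(4n^2)^n$. Markov's inequality then gives the fourth moment bound for $\nu_1$. Take $\sigma^2\ge\mathbb E_{\nu_1}\|x\|^2/(2\zeta)$. Then $\mathbb E_{\nu_1}e^{-\|x\|^2/(2\sigma^2)}\ge1-\zeta$, so $\nu_1\ge(1-\zeta)\mu$. The remaining claims follow from these two inequalities between measures. ∎

In Lemmas 2 and 3, expectations refer to one tree drawn by steps 1 and 2 of Algorithm 1.

**Lemma 2.** *For every closed convex K, $\mathbb EQ(K)\le-\log\mu(K)$.*

*Proof.* Assume μ(K) > 0, and let π′ be π conditioned on $\sum_kg_k\in K$. Order the scalar coordinates by depth. Let $g\mapsto g+\phi(g)$ be the Knothe–Rosenblatt map from π to π′, which matches the successive conditional laws by increasing maps. Its block $\phi_k$ depends only on $g_0,\dots,g_k$. Write $\phi^i$ for its scalar components.

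The one-dimensional conditional laws of π and π′ are log-concave. Their densities are thus positive and continuous in the interior of their supports. So $\phi^i$ is continuously differentiable in coordinate i, and $1+\partial_i\phi^i>0$ is the ratio of the two conditional densities. Multiplying these ratios gives, almost everywhere,
$$-\log\mu(K)=H(g+\phi)-H(g)-\sum_i\log(1+\partial_i\phi^i).$$

Integration by parts gives $\mathbb E_\pi\partial_i\phi^i=\mathbb E_\pi[\phi^i\partial_iH]$. To justify it, note that $\phi,\nabla H\in L^2(\pi)$. On almost every coordinate line, $\phi^ie^{-H}$ is locally absolutely continuous and integrable, so it tends to zero along sequences going to ±∞. Since $\partial_i\phi^i>-1$, monotone convergence applies.

Using log(1+t) ≤ t, we obtain
$$-\log\mu(K)\ge\mathbb E[H(G+\phi)-H(G)-\langle\nabla H(G),\phi\rangle]=\mathbb E\Big[\sum_k\frac{\|\phi_k\|^2}{2\Delta_k}+B\Big(Y,\sum_k\phi_k\Big)\Big].$$
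Let $u_a$ be $\phi_{|a|}$ evaluated on the labels from the root to a. Every path has law π, so these moves are almost surely feasible in (4). Their expected cost is the right side above. ∎

**Lemma 3.** *Let K be nonempty, closed and convex. If $s_T\le\theta^2\rho^2$, then*
$$\varphi\big((1-\theta)\,\mu\{\operatorname{dist}_K>\rho\}\big)\le(1+8\theta)\,\mathbb EQ(K)+3\theta\Lambda^2\rho^2 .$$

*Proof.* The optimal moves may depend on the whole tree. We first reduce them to a displacement that depends on one path. We then realize that displacement by moves that depend only on earlier labels.

*Step 1: averaging over the other branches.* Let u be optimal in (4), and put $m=\mathbb EQ(K)<\infty$. Choose a leaf ω uniformly and independently of the tree. Let $G\sim\pi$ be the labels on its path, and let Y be their sum. Define
$$U=\mathbb E[U_\omega\mid G],\qquad A=\mathbb E\sum_a2^{-|a|}\|u_a\|^2/\Delta_{|a|}.$$
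Convexity of K and of B(Y,·) gives
$$Y+U\in K\ \text{ almost surely},\qquad A/2+\mathbb EB(Y,U)\le m. \tag{11}$$

Write $U=\sum_{j=0}^TD_j$, where $D_0=\mathbb E[U\mid G_0]$ and $D_j=\mathbb E[U\mid G_{\le j}]-\mathbb E[U\mid G_{<j}]$ for j ≥ 1. We claim that
$$J:=\sum_j\mathbb E\|D_j\|^2/s_j\le(1+2\theta)A. \tag{12}$$
Put $\lambda(G)=\sum_jD_j/s_j$. Let $\bar\lambda_a$ be the average of λ over the paths through node a. Then
$$J=\mathbb E\langle\lambda,U\rangle=\mathbb E\langle\lambda,U_\omega\rangle=\mathbb E\sum_a2^{-|a|}\langle\bar\lambda_a,u_a\rangle. \tag{13}$$

Each node at depth j determines a value of $D_j$. For j ≥ 1 these values are independent and centered, given all labels at smaller depths. Values at distinct nodes are therefore orthogonal in $L^2$. If |a| = k, then $\bar\lambda_a$ averages $2^{(j-k)_+}$ values of $D_j/s_j$ for each j. Hence
$$\mathbb E\|\bar\lambda_a\|^2=\sum_j2^{-(j-k)_+}\,\mathbb E\|D_j\|^2/s_j^2 .$$
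Moreover,
$$\sum_k\Delta_k2^{-(j-k)_+}=s_j+\theta s_j\sum_{i=1}^j\big(2(1-\theta)\big)^{-i}\le(1+2\theta)s_j .$$
The Cauchy–Schwarz inequality in (13) now gives $J^2\le A(1+2\theta)J$, which proves (12). In particular J ≤ 3m and $\mathbb E\|D_T\|^2\le3ms_T$.

*Step 2: delaying the moves.* Spread each $D_j$ over the later depths by setting
$$\psi_k=\Delta_k\sum_{j<k}D_j/s_{j+1},\qquad 0\le k\le T.$$
Then $\psi_k$ depends only on $G_{<k}$, and $\sum_k\psi_k=U-D_T$. By orthogonality,
$$\sum_k\frac{\mathbb E\|\psi_k\|^2}{\Delta_k}=\sum_{j<T}\frac{\mathbb E\|D_j\|^2}{s_{j+1}}\le\frac J{1-\theta}\le(1+4\theta)A .$$
Integrating in $g_k$ shows that $\mathbb E[\nabla_{g_k}H(G)\mid G_{<k}]=0$, so $\mathbb E\langle\nabla H(G),\psi\rangle=0$. Using (11) and the Lipschitz bound on B,
$$\begin{aligned}\mathbb E[H(G+\psi)-H(G)]&=\sum_k\frac{\mathbb E\|\psi_k\|^2}{2\Delta_k}+\mathbb EB(Y,U-D_T)\\&\le(1+4\theta)m+2\Lambda\sqrt{3ms_T}\\&\le(1+5\theta)m+3\Lambda^2s_T/\theta .\end{aligned} \tag{14}$$

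*Step 3: change of variables.* The map $g\mapsto g+\psi(g)$ translates each block by a function of the earlier blocks. By Fubini's theorem it preserves Lebesgue measure. With $f=\theta\operatorname{dist}_K^2/s_T$, we thus have
$$\mathbb Ee^{-f(Y)}=\mathbb E\exp\big(-f(Y+U-D_T)-H(G+\psi)+H(G)\big).$$
Since $Y+U\in K$, we have $\mathbb Ef(Y+U-D_T)\le\theta\,\mathbb E\|D_T\|^2/s_T\le3\theta m$. Jensen's inequality and (14) give
$$-\log\mathbb Ee^{-f(Y)}\le(1+8\theta)m+3\theta\Lambda^2\rho^2 .$$
Where $\operatorname{dist}_K>\rho$, we have $e^{-f}\le e^{-1/\theta}\le\theta$. So $\mathbb Ee^{-f(Y)}\le1-(1-\theta)\mu\{\operatorname{dist}_K>\rho\}$, and the lemma follows. ∎

**Lemma 4.** *Let $K=\{x:\langle e_i,x\rangle\le z_i,\ 1\le i\le r\}$ be nonempty, with unit vectors $e_i$. Suppose a law P has a density w with $w(x+\rho e_i)\ge\kappa w(x)$ for all i and all x in a measurable set Ω. Then*
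$$P\{\operatorname{dist}_K>\rho\}\ge\kappa\,(P(K^c)-P(\Omega^c)).$$
*If log w is Λ-Lipschitz, then $P\{\operatorname{dist}_K>\rho\}\ge e^{-\Lambda\rho}P(K^c)$ for every nonempty closed convex K.*

*Proof.* Partition $K^c$ into sets $C_i$ according to the first index that maximizes $\langle e_i,x\rangle-z_i$. Since $\langle e_j,e_i\rangle\le1$, we have $C_i+\rho e_i\subseteq C_i$. The sets $(C_i\cap\Omega)+\rho e_i$ are therefore disjoint, and their points lie at distance more than ρ from K. Summing their measures proves the first claim.

For the second claim, take $\Omega=\mathbb R^n$, apply the first claim to polyhedra decreasing to K, and pass to the limit. ∎

### C. Proof for Corollary 1

Estimate each marginal from k observations by log-concave maximum likelihood. The estimated log-density is piecewise linear on an interval, with at most k knots [23]. Its expected squared Hellinger error is $O(k^{-4/5})$, uniformly over log-concave densities [24].

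Squared Hellinger distance is subadditive over products, and it bounds the squared total variation distance. By Markov's inequality, the stated k puts the product of the estimates within total variation distance ηδ/4 of ν, with probability at least 1−β.

This product has a linear description with S = O(dk). Apply Theorem 1 to it, with risk (1−η/4)δ and accuracy η/2. Since $(1-\eta/2)(1-\eta/4)\ge1-3\eta/4$, both inclusions in (2) follow for ν. ∎

### D. Proof for Theorem 2

Write ξ as an affine image of a vector with standard Gaussian law μ. Buses with zero variance give deterministic constraints that all three sets in (2) impose, so we may ignore them. Every $K_q$ then has the form
$$K(z)=\{x:\langle e_i,x\rangle\le z_i,\ 1\le i\le r\},\qquad r\le2d.$$
The unit vectors $e_i$ do not depend on $q,p,\mathbf X$ or the voltage limits.

Use W = 0, Λ = 0 and σ = 1, and keep every tree. The budget in (5) is then an ellipsoid in the moves. Let $\mathcal E$ be its affine image in the space of moved injection scenarios. Put
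$$\theta=\eta/100,\qquad\zeta=\theta\delta,\qquad L=\sqrt{2\log(2d/\zeta)},\qquad\rho=\theta/(2L).$$
Let T be least with $s_T\le\theta^2\rho^2$, so that $2^T\le(L/\theta)^{O(1/\theta)}$.

The set $\Omega=\{x:\max_i\langle e_i,x\rangle\le L\}$ has $\mu(\Omega^c)\le\zeta$. Lemma 4 applies with $\kappa=e^{-\rho L-\rho^2/2}\ge1-\theta$. A nonempty K = K(z) of risk at least δ−ζ thus has $\mu\{\operatorname{dist}_K>\rho\}\ge(1-3\theta)\delta$, and (8) follows as before. If the risk is at most (1−η)δ+ζ, then Lemma 2 gives (7).

Let $k=\lceil2d/\zeta\rceil$, and take the standard normal quantiles at 0, 1/k, …, 1 as a grid. Rounding every $z_i$ up to this grid, or every $z_i$ down, changes the risk by at most ζ. By the monotonicity of Q, it suffices that (5) accepts the grid sets of risk at most (1−η)δ+ζ and rejects those of risk at least δ−ζ. There are at most $(k+1)^{2d}$ grid sets, and empty ones are always rejected.

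Fix a nonempty grid set K, and let $Z=(M^{-1}\sum_jQ_j(K))^{1/2}$. Any change of the labels can be cancelled by the opposite change of the moves. By the triangle inequality, Z is an $M^{-1/2}$-Lipschitz function of the independent standard Gaussians $G_a/\sqrt{\Delta_{|a|}}$. Gaussian concentration, together with the Poincaré bound Var Z ≤ 1/M, gives
$$\Pr\big\{|Z-\sqrt{\mathbb EQ(K)}|>(1+t)/\sqrt M\big\}\le2e^{-t^2/2}.$$
The square roots of the bounds in (7) and (8) differ from $\sqrt{(1-\eta/2)h}$ by more than $\eta\sqrt h/10$. By a union bound, it suffices to take
$$M=O\Big(\frac{d\log(d/\zeta)+\log(1/\beta)}{\eta^2\delta}\Big).$$
Then $N=M2^T$ satisfies the stated bound. ∎

### E. Proof for Theorem 3

Use the coordinates $y=\mathbf Rp+\mathbf Xq$ and the limits ±w. For a standard normal Z, let $\chi(t)=-\log\Pr\{|t+Z|\le w\}$. This function is even and increases with |t|. The set $\mathcal F(\delta)$ is $\{\sum_i\chi(y_i)\le h\}$, and $\mathcal F(\delta/2)$ contains $\{\sum_i\chi(y_i)\le h/4\}$.

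Let $k=\lfloor d/32\rfloor$. For large w, define a > b > 0 by χ(a) = 2h/k and χ(b) = h/(8d). Both w−a and w−b converge as w → ∞. We can therefore fix w so that $c=a/b\le1.2$.

Form k disjoint blocks of 32 indices, and draw a random set with one index from each block. By the Chernoff bound, two independent such sets share more than k/16 indices with probability at most $e^{-k/96}$. Hence there are $\lfloor e^{k/192}\rfloor$ sets I of size k whose pairwise intersections have size at most k/16.

Each point $a\mathbf 1_I$ lies outside $\mathcal F(\delta)$, so some inequality f ≤ 0 of the system excludes it. It remains to show that one inequality cannot exclude two such points. For distinct sets I and I′ in the family, put
$$F(s,t)=f\big(a\mathbf 1_{I\cap I'}+sb\,\mathbf 1_{I\setminus I'}+tb\,\mathbf 1_{I'\setminus I}\big).$$
For $(s,t)\in[-1,1]^2$, the argument has $\sum_i\chi(y_i)\le h/8+h/8$. So F ≤ 0 on this square.

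Let $Z_1$ be uniform on the two points (c,0) and (0,c). Let $Z_2$ equal (1,1) with probability c/2, and each of (1,−1) and (−1,1) with probability (1−c/2)/2. The two vectors have the same mean. With $e=(1,-1)^\top$,
$$\operatorname{Cov}Z_2\succeq(1-c/2)\,ee^\top\succeq(c^2/4)\,ee^\top=\operatorname{Cov}Z_1 .$$
Since F is a convex quadratic, $\mathbb EF(Z_1)\le\mathbb EF(Z_2)\le0$. Thus $f(a\mathbf 1_I)+f(a\mathbf 1_{I'})\le0$, and f cannot exclude both points. The system has at least $\lfloor e^{k/192}\rfloor$ inequalities. ∎
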